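# A DIRECT PROOF THAT THE S-PROCEDURE IS LOSSLESS FOR TWO HERMITIAN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem on the S-procedure in Fradkov's paper [1].

Let $F, G_1,\dots,G_m$ be real functions on a set $X$. On each $G_j$ we impose a *constraint*, either $G_j(x)\ge0$ or $G_j(x)=0$; the two kinds may be mixed. A real number is *admissible* for an inequality constraint if it is nonnegative. Every real number is admissible for an equality constraint. We compare two statements:

$$F(x)\ge0\quad\text{for every }x\in X\text{ satisfying the constraints;}\tag{0.1}$$

$$\text{there are admissible }\tau_1,\dots,\tau_m\text{ such that }\ F(x)-\sum_{j=1}^m\tau_jG_j(x)\ge0\ \text{ for all }x\in X.\tag{0.2}$$

The second always implies the first. When the converse holds, the S-procedure is called *lossless* ("favorable" in the translation of [1]). As in [1], the constraints are *regular* on a set if, for each choice of admissible signs $s_j=\pm1$, the set contains a point at which all the $s_jG_j$ are positive. For inequalities this is Slater's condition.

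By a *form* we mean a quadratic form on a real linear space or a Hermitian form on a complex one. The result in question consists of Theorems 14–18 of [1]. It concerns forms, with one constraint over either field or two constraints over $\mathbf C$. If the constraints are regular, the S-procedure is lossless in any dimension. In finite dimension it is also lossless for the strict inequality $F(x)>0$, $x\ne0$, and then regularity is not needed. The case $m=1$ has a long history; see [2, 3] and the survey [4]. The nonstrict theorem for $m=2$ is due to Fradkov and Yakubovich [5].

The customary proof for $m=2$ has three stages. One shows that the range of $(G_1,G_2,F)$ in $\mathbf R^3$ is convex, separates this range from a cone, and uses regularity to show that the separating functional involves $F$. In [1] convexity comes from the geometry of the cone of nonnegative $2\times2$ matrices. Later treatments obtain it from rank-one decompositions [6, 7] or rank estimates [8]. These shorten or generalize the first stage, but convex duality is still needed to produce the multipliers.

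The proof below has none of these stages. We observe that the elementary argument for one constraint works not only on $X$, but also on the set defined by another Hermitian constraint. Applied on that set it gives $\tau_1$, and applied again on $X$ it gives $\tau_2$. Each multiplier is an explicit infimum. The only tools are the roots of a real quadratic and, in the strict case, compactness of the sphere.

The ingredients are not new. For $Z=X$, Lemmas 2 and 3 are the classical argument from the theory of indefinite metrics associated with Krein and Shmul'yan [3]. The choice of a phase in Lemma 1 is familiar from proofs of the Toeplitz–Hausdorff theorem [9]. It is used, together with the two roots of a quadratic, to construct the decompositions in [6, 7]. Hauser [10] proves a one-constraint theorem on certain nonconvex sets by means of dual cones. The closest work we know is [11], which extends the Krein–Shmul'yan theorem to several bounded self-adjoint operators under additional sufficient conditions. As we recall it, a condition on phases and an induction over equality constraints occur there. We have not checked this against the text, and we claim no priority for iteration as such. Our contribution is the reduction of the whole theorem, with its inequality, equality, mixed and strict variants and its original hypotheses, to one argument on a real line.

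Paragraphs 1 and 2 contain the complete proof for $F\ge0$, and Paragraph 3 treats $F>0$. Paragraph 4 is a supplement: it derives from Lemma 3 the criterion of [1] for given regular constraints to be lossless for every $F$ in a finite-dimensional space of functions. Paragraph 5 shows where the argument stops. No result of [1] is used in the proofs.

## §1. The Choice of One Multiplier

Write $H(x,y)$ for the symmetric bilinear or Hermitian sesquilinear functional with $H(x,x)=H(x)$. For real $t$ and a scalar $\omega$ with $|\omega|=1$,

$$H(x+t\omega y)=H(x)+2t\operatorname{Re}H(x,\omega y)+t^2H(y).\tag{1.1}$$

We say that a set $Z\subset X$ has *property* (L) if for any $x,y\in Z$ there is a scalar $\omega$, $|\omega|=1$, such that $x+t\omega y\in Z$ for all real $t$. The space $X$ itself has this property.

**LEMMA 1.** If $H$ is a Hermitian form on a complex space, then each of the sets $\{H\ge0\}$, $\{H=0\}$, $\{H>0\}$ has property (L).

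*Proof.* Choose $\omega$ so that $H(x,\omega y)$ is purely imaginary. Then $H(x+t\omega y)=H(x)+t^2H(y)$. ∎

**LEMMA 2.** Let $Z$ have property (L), and let $F$, $G$ be forms such that $F\ge0$ on $Z\cap\{G=0\}$. Then

$$\frac{F(y)}{G(y)}\le\frac{F(x)}{G(x)}\quad\text{whenever }x,y\in Z\text{ and }G(y)<0<G(x).\tag{1.2}$$

If $F>0$ at the nonzero points of $Z\cap\{G=0\}$, the inequality is strict.

*Proof.* Take a line $x_t=x+t\omega y$ lying in $Z$. The quadratic $G(x_t)$ is positive at $t=0$ and has negative leading coefficient, so it has roots $t_1<0<t_2$. Put

$$S=F-\frac{F(y)}{G(y)}\,G.$$

Since $S(y)=0$, formula (1.1) shows that $S(x_t)$ is an affine function of $t$. At $t_1$ and $t_2$ it equals $F(x_{t_i})\ge0$. Hence it is nonnegative at $t=0$, and this is (1.2).

The vectors $x$ and $y$ are not proportional, because $G$ has opposite signs on them. Thus $x_{t_i}\ne0$, and the strict assertion follows in the same way. ∎

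**LEMMA 3.** Let $F$, $G$ be real functions on a set $Z$ for which (1.2) holds. Suppose that the constraint on $G$ is regular on $Z$, and that $F\ge0$ at the points of $Z$ satisfying it. Then

$$\tau=\inf\{F(x)/G(x):\ x\in Z,\ G(x)>0\}$$

is a finite admissible number, and $F-\tau G\ge0$ on $Z$.

*Proof.* By regularity, the infimum is over a nonempty set. For an inequality constraint all the ratios are nonnegative. For an equality constraint there is $y\in Z$ with $G(y)<0$, and (1.2) bounds the ratios below. So $\tau$ is finite and admissible.

The inequality $F\ge\tau G$ holds where $G>0$ by the definition of $\tau$, where $G=0$ by hypothesis, and where $G<0$ by (1.2). ∎

A constraint of either kind is satisfied at the zeros of $G$. So, by Lemma 2, the hypothesis (1.2) in Lemma 3 follows from the others when $F$, $G$ are forms and $Z$ has property (L).

## §2. The Inequality F ≥ 0. The Duality Relation

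**THEOREM 1** (Theorems 14, 15 and 17 of [1]\*). Let $X$ be a linear space of any dimension. Suppose that $m=1$ and $X$ is real or complex, or that $m=2$ and $X$ is complex. If $F,G_1,\dots,G_m$ are forms and the constraints are regular on $X$, then (0.1) implies (0.2).

*Proof.* For $m=1$, apply Lemmas 2 and 3 with $Z=X$.

For $m=2$, let $Z$ be the set defined by the second constraint. It has property (L) by Lemma 1.

The first constraint is regular on $Z$. This is immediate if the second constraint is an inequality. If it is an equality, fix a sign $s$ admissible for $G_1$. Regularity gives $x,y\in\{sG_1>0\}$ with $G_2(y)<0<G_2(x)$. By Lemma 1, some line $x+t\omega y$ lies in $\{sG_1>0\}$. The form $G_2$ changes sign on this line, so the line meets $Z$, as required.

Lemmas 2 and 3 now give an admissible $\tau_1$ such that $F-\tau_1G_1\ge0$ on $Z$. This is statement (0.1) for the form $F-\tau_1G_1$ under the second constraint alone. The case $m=1$ therefore gives an admissible $\tau_2$ such that $F-\tau_1G_1-\tau_2G_2\ge0$ on $X$. ∎

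*Remark.* For two inequality constraints, the multipliers obtained are

$$\tau_1=\inf_{G_1>0,\ G_2\ge0}\frac{F}{G_1},\qquad \tau_2=\inf_{G_2>0}\frac{F-\tau_1G_1}{G_2}.$$

**COROLLARY.** Under the hypotheses of Theorem 1, the infimum of $F$ subject to the constraints equals

$$\max_{\tau\ \text{admissible}}\ \inf_{x\in X}\Big[F(x)-\sum_{j=1}^m\tau_jG_j(x)\Big].$$

*Proof.* If (0.1) holds, both quantities are $0$, by Theorem 1 and evaluation at $x=0$. Otherwise some point satisfying the constraints has $F<0$, and its multiples show that both are $-\infty$. ∎

\*In the mixed variant of Theorem 17 the translation prints $G_2(x)\ne0$. We read this as $G_2(x)=0$.

## §3. The Inequality F > 0

In finite dimension the strict part of Lemma 2 leaves an interval of multipliers to choose from.

**LEMMA 4.** Let $X$ be finite dimensional. Let $Z\subset X$ be closed, invariant under multiplication by positive numbers, and have property (L). Let $F$, $G$ be forms, with $F>0$ at the nonzero points of $Z$ satisfying the constraint on $G$. Then $F-\tau G>0$ on $Z\setminus\{0\}$ for some admissible $\tau$.

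*Proof.* Let $\Sigma$ be the intersection of $Z$ with the unit sphere of some norm. Put

$$a=\inf_{\Sigma\cap\{G>0\}}F/G,\qquad b=\sup_{\Sigma\cap\{G<0\}}F/G,$$

where $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$.

Each bound is attained if its set is nonempty. Indeed, let $c$ be a value of $F/G$ on $\Sigma\cap\{G>0\}$. The nonempty compact set $\Sigma\cap\{G\ge0,\ F\le cG\}$ contains no zero of $G$, since $F>0$ at the zeros of $G$ in $\Sigma$. So $F/G$ attains a minimum on this set, and the minimum is $a$. Replacing $G$ by $-G$ gives the assertion for $b$.

It follows that $b<a$: this is the strict part of Lemma 2 if both sets are nonempty, and is evident otherwise. For an inequality constraint we also have $a>0$. Hence there is an admissible $\tau$ with $b<\tau<a$. Then $F>\tau G$ on $\Sigma$, whether $G$ is positive, negative or zero, and homogeneity extends this to $Z\setminus\{0\}$. ∎

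**THEOREM 2** (Theorems 16 and 18 of [1]). Let $X$ be finite dimensional. Suppose that $m=1$ and $X$ is real or complex, or that $m=2$ and $X$ is complex. Let $F,G_1,\dots,G_m$ be forms, with $F(x)>0$ for every $x\ne0$ satisfying the constraints, which need not be regular. Then $F-\sum_j\tau_jG_j$ is positive definite for some admissible $\tau_1,\dots,\tau_m$.

*Proof.* For $m=1$, apply Lemma 4 with $Z=X$. For $m=2$, apply it first to $F$ and $G_1$ on the set defined by the second constraint, which has property (L) by Lemma 1. Then apply it to $F-\tau_1G_1$ and $G_2$ on $X$. ∎

## §4. The Condition for Losslessness for Every F

For completeness we also prove the criterion in Theorems 19, 20, 27 and 28 of [1]. The argument is the usual one for Farkas' lemma, with Lemma 3 as the inductive step, and we claim no novelty for it.

Let $\mathcal F$ be a finite-dimensional linear space of real functions on a set $X$, containing $G_1,\dots,G_m$, where $m$ is arbitrary. Let $\delta_x\in\mathcal F^*$ be evaluation at $x$. We regard each $F\in\mathcal F$ as a linear function on $\mathcal F^*$, so that $F(\delta_x)=F(x)$. Denote by $K$ the closed convex cone generated by all the $\delta_x$, and by $M$ the set of points of $K$ satisfying the constraints. Let $M_0$ be the closed convex cone generated by $0$ and those $\delta_x$ which lie in $M$.

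**THEOREM 3.** Let the constraints be regular on $X$. Then (0.1) implies (0.2) for every $F\in\mathcal F$ if and only if $M=M_0$.

*Proof.* Statement (0.1) means that $F\ge0$ on $M_0$. We shall show that (0.2) means that $F\ge0$ on $M$. The theorem then follows, since $M_0\subset M$ and a point outside a closed convex cone can be separated from it by a linear function.

The inequality in (0.2) extends to $K$ by linearity and continuity, and so gives $F\ge0$ on $M$. For the converse we prove by induction on $m$ that (0.1) implies (0.2) for linear functions on any convex cone $C$ on which the constraints are regular. It then suffices to take $C=K$.

The case $m=0$ is trivial. For $m\ge1$, let $Z$ be the convex cone of points of $C$ satisfying the last constraint. If $P,Q\in C$ and $G_m(Q)<0<G_m(P)$, then

$$R=G_m(P)\,Q-G_m(Q)\,P$$

lies in $C$ and has $G_m(R)=0$, so $R\in Z$.

The first $m-1$ constraints are regular on $Z$. This is immediate if the last constraint is an inequality. If it is an equality, form $R$ from points $P$, $Q$ at which $G_1,\dots,G_{m-1}$ have the same prescribed signs.

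By induction, $F'=F-\sum_{j<m}\tau_jG_j\ge0$ on $Z$ for some admissible $\tau_j$. The inequalities $F'(R)\ge0$ are exactly (1.2) for $F'$ and $G_m$ on $C$. Lemma 3 now supplies $\tau_m$. ∎

*Remark.* If $\mathcal F$ is the space of all forms on $\mathbf R^n$ or $\mathbf C^n$, then $\delta_x$ is the matrix $xx^*$, and $K$ is the cone of nonnegative matrices. The matrices of trace one in $M$ form a compact convex set, which is the convex hull of its extreme points. Those of rank one form a compact subset, whose convex hull is therefore closed. Thus $M=M_0$ if and only if every extreme ray of $M$ is generated by a matrix of rank one. This is the condition of Theorems 19 and 20 of [1]. Such cones are studied in [12].

## §5. Counterexamples

The proofs of Theorems 1 and 2 use complex scalars only in Lemma 1, where one phase removes one cross term. The following standard examples show that the bounds on $m$ cannot be raised.

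*Example 1.* On $\mathbf C^2$ put

$$N=|x_1|^2+|x_2|^2,\qquad G_1=|x_1|^2-|x_2|^2,\qquad G_2+iG_3=2x_1\bar x_2,$$

and let $F=G_1+G_2+G_3-N$. The constraints $G_j\ge0$ are regular, as the point $(2,1-i)$ shows. Since $G_1^2+G_2^2+G_3^2=N^2$, they imply $F\ge0$. But for any $\tau_j$, the values of $F-\sum_j\tau_jG_j$ at $(1,0)$ and $(0,1)$ add up to $-2$. So (0.2) fails for three complex constraints.

*Example 2.* Restrict Example 1 to $\mathbf R^2$, where $G_3=0$. The constraints $G_1\ge0$, $G_2\ge0$ are regular, as the point $(2,1)$ shows, and again (0.1) holds while (0.2) fails. Here the set $\{G_2\ge0\}$ lacks property (L): it contains $(1,0)$ and $(0,1)$, but not the line of points $(1,t)$.

Regularity in Theorem 1 and finite dimension in Theorem 2 cannot be dropped either; see [1, §6, Examples 1 and 2].

## LITERATURE CITED

1. A. L. Fradkov, "Duality theorems for certain nonconvex extremal problems," Sibirsk. Mat. Zh., 14, No. 2, 357–383 (1973); English translation in Siberian Math. J.
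2. V. A. Yakubovich, "S-procedure in nonlinear control theory," Vestn. Leningr. Univ., No. 1, 62–77 (1971).
3. M. G. Krein and Yu. L. Shmul'yan, "Plus-operators on spaces with indefinite metrics," Mat. Issled., 1, No. 1, 131–161 (1966).
4. I. Pólik and T. Terlaky, "A survey of the S-lemma," SIAM Review, 49, No. 3, 371–418 (2007).
5. A. L. Fradkov and V. A. Yakubovich, "The S-procedure and the duality relation in nonconvex problems of quadratic programming," Vestn. Leningr. Univ., No. 1 (1973).
6. Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," Math. Oper. Res., 32, No. 3, 758–768 (2007).
7. C. He, B. Jiang, and X. Zhu, "Quaternion matrix decomposition and its theoretical implications," arXiv:2109.05405 (2021).
8. L. Faybusovich, "Jordan-algebraic approach to convexity theorems for quadratic mappings," preprint, Optimization Online (2005).
9. P. R. Halmos, A Hilbert Space Problem Book, Van Nostrand, Princeton (1967).
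10. R. Hauser, "The S-procedure via dual cone calculus," arXiv:1305.2444 (2013).
11. S. Gonzalez Zerbo, A. Maestripieri, and F. Martínez Pería, "Krein–Šmul'jan theorem revisited," preprint No. 638, Instituto Argentino de Matemática.
12. C. J. Argue, F. Kılınç-Karzan, and A. L. Wang, "Necessary and sufficient conditions for rank-one generated cones," arXiv:2007.07433 (2020).
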